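# Additive Transfer: Mixing-Free and Rate-Optimal Counterfactual Fairness Certificates in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A link recommender sees outcomes only under the exposures it chose, so its counterfactual fairness must be certified from estimated residuals. The noisy transfer theorem of Li and Zou (2026) does this under temporal mixing, at a sample cost that multiplies the dependency degree, the mixing time and the squared inverse propensity. We prove a transfer theorem in which interference and overlap *add*. If outcomes depend on neighborhoods of size $d$ and propensities are at least $\underline e$, the sampling error over $L$ logged candidates is of order $\sqrt{(d+1/\underline e)\log(|\mathcal H|/\delta)/L}$. The bound (i) requires no mixing, (ii) holds for balanced Plackett–Luce Top-$K$ slates, although all exposures in a slate are dependent, and (iii) improves the dependence on slice mass $p$ from $1/p$ to $1/\sqrt p$. A lower bound for every certificate and every policy showing $K$ candidates per round matches the resulting rate up to a constant. We also cover whole-slate exploration, arbitrary policies and kernel auditors.

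## 1. Introduction

In online link recommendation, a platform repeatedly shows $K$ of $n$ candidate links and records which links form. COPF (Li and Zou, 2026) measures fairness in this loop through the effect of exposure on each group, and audits doubly robust residuals over a family $\mathcal H$ of test functions. Its main result, their Theorem 4.5, converts an observed audit value $\varepsilon_T$ into a bound on the true residuals:

$$
\sup_{h\in\mathcal H}\big|\mathbb E_{\rm GA}[hr]\big|\le \varepsilon_T+c_1\varepsilon_e\varepsilon_\mu+c_2(\varepsilon_e^2+\varepsilon_\mu^2)+c_3\sqrt{\frac{\tau_{\rm mix}\log|\mathcal H|}{W_{\rm eff}}}+c_4\beta_T .
$$

Here $\varepsilon_e,\varepsilon_\mu$ are nuisance errors, $W_{\rm eff}$ is the effective sample size and $\beta_T$ is a confidence radius. The constants absorb the degree $\kappa$ of a dependency graph and the range $1/\underline e$ of the pseudo-outcomes.

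Two features of recommendation work against this bound. Links persist, so an evolving graph need not mix. Also, a slate of fixed size couples its candidates: a uniform slate has $\kappa\ge n-1$ even without interference.

Treating each round as one martingale increment resolves the first problem, but counts a whole slate as a single observation. The remaining question is how many observations a slate is worth. We show that the answer is of order $\min(K,n/d)$.

The table gives the cost $R$ in a sampling error of order $\sqrt{R\log(|\mathcal H|/\delta)/L}$, at propensity $\underline e=K/n\le1/2$.

| Argument | Cost $R$ | Covers Top-$K$ slates |
|---|---|---|
| Li and Zou (2026) | $(\kappa+1)\tau_{\rm mix}/\underline e^{2}$ | yes, with $\kappa\ge n-1$ |
| One martingale increment per round | $n$ | yes |
| Read-$d$ inequality within rounds | $d/\underline e$ | no |
| **Theorem 4.3** | $d+1/\underline e$ | yes, if balanced |
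| **Lower bound, Theorem 4.6** | $d+1/\underline e$ | all policies |

For example, when $K=d=n^{2/3}$, the first three costs are at least $n$ and ours is of order $n^{2/3}$.

The main tool is a new Bernstein inequality for sums of arbitrary local functions of a Plackett–Luce slate (Lemma 4.1). We thin the sum until its surviving terms read only part of the candidate set. The unread candidates then absorb the constraint on slate size, with no logarithmic loss.

## 2. Related Work

**Auditing and adaptive logs.** The estimands, estimators and reduction from fairness gaps to residuals are those of Li and Zou (2026), who build on multicalibration (Hébert-Johnson et al., 2018) and doubly robust evaluation (Dudík et al., 2011). Martingale inference without mixing is established for contextual bandits (Waudby-Smith et al., 2024), as is stitching over variance scales (Howard et al., 2021). We use both ideas. Our contribution concerns dependence within a round.

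**Interference in networks.** Sävje et al. (2021) and Karwa et al. (2026) give second-moment bounds for policy-marginal effects through overlapping neighborhoods and design dependence. Zhang et al. (2026) obtain Bernstein bounds for independent assignments from the dependency-graph inequality of Janson (2004). Kandiros et al. (2026) study minimax squared error for fixed-exposure contrasts, which are different estimands. We need exponential tails under a dependent design with small propensities.

**Concentration of local functions.** Read-$k$ inequalities (Finner, 1992; Gavinsky et al., 2015) assume independent inputs. Duppala et al. (2023) allow negative dependence for supermodular or submodular summands. Saks et al. (2026) handle limited independence by subsampling summands so that few inputs are read; this is the closest precedent for our thinning. Our expansion over connected sets is a standard device, related to the cumulant bounds of Féray et al. (2016).

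**Sampling without replacement.** Ben-Hamou et al. (2018) treat linear statistics of Plackett–Luce samples. Bertail and Clémençon (2016) treat linear statistics of rejective samples by conditioning an independent sample on its size. We borrow that viewpoint and the classical exponential-clock representation. Our summands need not be linear, monotone or smooth.

## 3. Problem Setup

Round $t$ has $n=n_t$ candidates. An instance $i=(t,v)$ has exposure $D_i\in\{0,1\}$ and outcome $Y_i\in[0,1]$. Let $(\mathcal F_t)$ be the filtration of pre-exposure information. It contains all earlier rounds and may contain unobserved state.

The following are $\mathcal F_t$-measurable: the candidates, the policy, the context $W_i$ (including the group $A_i$ and score $\hat p_i\in[0,1]$), a weight $w_i\ge0$, a centering $\tau(W_i)\in[-1,1]$, and estimates $\hat\mu_i^a\in[0,1]$, $\hat e_i^a\in(0,1]$ for each arm $a\in\{0,1\}$. Put

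$$e_i^a=\Pr(D_i=a\mid\mathcal F_t),\qquad \mu_i^a=\mathbb E[Y_i\mid\mathcal F_t,D_i=a].$$

Under ignorability given $\mathcal F_t$, $\mu_i^a$ is the conditional mean of the policy-marginal counterfactual $Y_i^{(a)}$. This is the target in the window average of Li and Zou (2026, Definition D.3). Earlier rounds may affect later ones in any way.

### 3.1 Logging policies and local responses

**Assumption 3.1 (Overlap).** For a constant $\gamma\ge1$, we have $0<e_i^a\le\gamma\hat e_i^a$.

Exact propensities give $\gamma=1$. If $\hat e_i^a\ge\underline e$ and $|e_i^a-\hat e_i^a|\le\varepsilon_e$, one can take $\gamma=1+\varepsilon_e/\underline e$.

**Definition 3.2 ($d$-local responses).** A round is *$d$-local* if the following holds given $\mathcal F_t$. There is an undirected graph on the candidates whose closed neighborhoods $N[v]=N(v)\cup\{v\}$ have size at most $d$, and $Y_v=y_v(D_{N[v]})$. The random functions $y_v:\{0,1\}^{N[v]}\to[0,1]$ are jointly independent of $D$. Either they have a dependency graph of degree less than $d$, or they are determined by independent noise variables, each entering at most $d$ of them.

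The auditor needs to know $d$, but not the graph.

**Definition 3.3 (Balanced slates).** A Plackett–Luce slate makes $K<n$ draws without replacement, with probabilities proportional to weights $\theta_v>0$. Write $\theta(A)=\sum_{v\in A}\theta_v$. For $\Lambda\ge1$, the slate is *$\Lambda$-balanced* if

$$K\max_v\theta_v\le\Lambda\min_{|A|=K}\theta(A^c).$$

It suffices that $\theta_{\max}/\theta_{\min}\le\Lambda(n-K)/K$. At the sizes $n=201$, $K=10$ used by Li and Zou, any weight ratio up to $19$ gives $\Lambda=1$.

**Assumption 3.4 (Round types).** Given $\mathcal F_t$, each round has one of four types.

- **IND:** it is $d$-local and exposures are independent.
- **PL:** it is $d$-local and the slate is $\Lambda$-balanced Plackett–Luce.
- **EXP:** as in PL, but with probability $\epsilon\le1/2$ a uniform slate is used instead. This is the form of COPF's TopK-Stochastic policy.
- **GEN:** the pairs $(D_i,Y_i)$ have a dependency graph of degree at most $\kappa$. Every round qualifies with $\kappa=n-1$.

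Let $\check e_i=\min_a\hat e_i^a$ and $\chi_i=\max\{1,\ (K/n)/\hat e_i^1,\ (1-K/n)/\hat e_i^0\}$. Each instance has a variance cost $R_i$ and a range cost $Q_i$:

| Type | $R_i$ | $Q_i$ |
|---|---|---|
| IND, PL | $d+1/\check e_i$ | $d+1/\check e_i$ |
| EXP | $d+1/\check e_i+\epsilon n\chi_i^2$ | $1/\check e_i+n\chi_i$ |
| GEN | $(\kappa+1)/\check e_i$ | $(\kappa+1)/\check e_i$ |

**Goal.** We seek the smallest valid margin between audited and true residuals. Throughout, $C$ denotes a constant depending only on $\Lambda$, whose value may change between occurrences.

## 4. Methodology

### 4.1 Residual-OI Auditing and Certificates

We keep the graph-aware doubly robust (GA-DR) estimator unchanged:

$$\Gamma_i^a=\hat\mu_i^a+\frac{\mathbf 1\{D_i=a\}}{\hat e_i^a}(Y_i-\hat\mu_i^a),\qquad \hat r_i^{(0)}=\Gamma_i^0-\hat p_i,\qquad \hat r_i^{(\Delta)}=\Gamma_i^1-\Gamma_i^0-\tau(W_i).$$

Fix a finite window of rounds. Sums over $i$ run over its instances, and $\widehat{\mathbb E}_{\rm GA}[X]=\sum_iw_iX_i/\sum_iw_i$. An auditor $h$ maps contexts to $[-1,1]$, and $h_i=h(W_i)$. The true moment $\mathbb E_{\rm GA}[hr]$ is obtained from $\widehat{\mathbb E}_{\rm GA}[h\hat r]$ by replacing each $\Gamma_i^a$ with $\mu_i^a$. The logged residual outcome indistinguishability (Residual-OI) value is $\varepsilon_T=\sup_{h\in\mathcal H}|\widehat{\mathbb E}_{\rm GA}[h\hat r]|$.

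### 4.2 Theory: from one slate to counterfactual gap bounds

We first state two single-round bounds. All proofs are in the appendix.

**Lemma 4.1 (Additive Bernstein inequality).** Fix a graph with $|N[v]|\le d$ and an arm $a$. Let $D$ have independent coordinates or be a $\Lambda$-balanced Plackett–Luce slate. Put $I_v=\mathbf 1\{D_v=a\}$, $e_v=\mathbb EI_v$ and $S=\sum_vI_v\,g_v(D_{N(v)})$, where the $g_v$ are arbitrary functions with $|g_v|\le c_v$. Then

$$\log\mathbb E\,e^{\lambda(S-\mathbb ES)}\le C\lambda^2\sum_vc_v^2e_v(1+de_v)\qquad\text{whenever}\quad C|\lambda|\max_vc_v(1+de_v)\le1 .$$

For inverse-propensity weights $c_v=1/e_v$, each candidate contributes $d+1/e_v$.

**Lemma 4.2 (GA-DR in one round).** Under Assumptions 3.1 and 3.4, put $Z_i^a=\Gamma_i^a-\mathbb E[\Gamma_i^a\mid\mathcal F_t]$. For $\mathcal F_t$-measurable coefficients $u_i$ on the instances of round $t$,

$$\log\mathbb E\big[e^{\lambda\sum_iu_iZ_i^a}\mid\mathcal F_t\big]\le(C\gamma\lambda)^2\sum_iu_i^2R_i\qquad\text{whenever}\quad C\gamma|\lambda|\max_i|u_i|Q_i\le1 .$$

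By the *standard setting* we mean: all rounds are IND or PL, weights equal one, the window has a fixed number $L$ of instances, $\hat e_i^a\ge\underline e$, $|e_i^a-\hat e_i^a|\le\varepsilon_e$ and $|\mu_i^a-\hat\mu_i^a|\le\varepsilon_\mu$. There we write $R=d+1/\underline e$.

**Theorem 4.3 (Noisy Residual-OI ⇒ true residual control, at additive cost).** Suppose Assumptions 3.1 and 3.4 hold, $\mathcal H$ is finite, and $w_iQ_i\le B$ for a constant $B$. Define

$$V(h)=\sum_iw_i^2h_i^2R_i,\qquad \ell(h)=\log\frac{4|\mathcal H|}{\delta}+2\log\Big(3+\log_2\big(1+V(h)/B^2\big)\Big),$$

$$\mathrm{bias}(h)=\widehat{\mathbb E}_{\rm GA}\Big[|h|\sum_a\big|e^a/\hat e^a-1\big|\,\big|\mu^a-\hat\mu^a\big|\Big].$$

With probability at least $1-\delta$, for both residuals and all $h\in\mathcal H$,

$$\big|\mathbb E_{\rm GA}[hr]-\widehat{\mathbb E}_{\rm GA}[h\hat r]\big|\le\mathrm{bias}(h)+C\gamma\,\frac{\sqrt{V(h)\ell(h)}+B\ell(h)}{\sum_iw_i}.\tag{1}$$

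If each $V(h)$ is replaced by a deterministic upper bound, one may take $\ell(h)=\log(4|\mathcal H|/\delta)$. In particular, in the standard setting, with probability at least $1-\delta$,

$$\boxed{\ \sup_{h\in\mathcal H}\big|\mathbb E_{\rm GA}[hr]\big|\le\varepsilon_T+\frac{2\varepsilon_e\varepsilon_\mu}{\underline e}+C\gamma\sqrt{\frac{(d+1/\underline e)\log(4|\mathcal H|/\delta)}{L}}\ }\tag{2}$$

For general weights, $V(h)/(\sum_iw_i)^2\le\max_iR_i/W_{\rm eff}$, where $W_{\rm eff}=(\sum_iw_i)^2/\sum_iw_i^2$. Thus the leading term of (1) uses the same effective sample size as COPF.

Let $\tau_s$ be the window average of $\mu^1-\mu^0$ in group $s$. COPF's gaps are $g^{\rm TE}=\max_{s,s'}|\tau_s-\tau_{s'}|$, $g^{\rm Min}=\max_s[\tau_{\min}-\tau_s]_+$, and $g_h^{\rm Cal}$, the absolute average of $\mu^0-\hat p$ on a slice $h$. Hats denote the versions computed from $\Gamma^a$.

**Corollary 4.4 (Residual-OI ⇒ counterfactual fairness).** In the standard setting, let $\mathcal H$ be a finite family of slice indicators containing the group indicators $h_s$. Put $\ell=\log(4|\mathcal H|/\delta)+2\log(3+\log_2(1+L))$. For a slice of mass $p_h=\widehat{\mathbb E}_{\rm GA}[h]>0$, let

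$$E(h)=\frac{2\varepsilon_e\varepsilon_\mu}{\underline e}+C\gamma\Big(\sqrt{\frac{R\ell}{p_hL}}+\frac{R\ell}{p_hL}\Big).$$

With probability at least $1-\delta$, over all nonempty slices and groups,

$$|g_h^{\rm Cal}-\hat g_h^{\rm Cal}|\le E(h),\qquad|g^{\rm TE}-\hat g^{\rm TE}|\le2\max_sE(h_s),\qquad|g^{\rm Min}-\hat g^{\rm Min}|\le\max_sE(h_s).$$

If the masses are deterministic, one may take $\ell=\log(4|\mathcal H|/\delta)$.

Corollary 4.6 of Li and Zou divides both the sampling error and the nuisance error by the smallest mass. Here the leading sampling term is divided by $\sqrt{p_h}$, and the nuisance term does not depend on mass.

**Corollary 4.5 (Kernel auditors).** In the standard setting, let $\mathcal H=\{\langle f,\Phi(\cdot)\rangle:\|f\|\le1\}$, where $\Phi$ is a fixed measurable map into the unit ball of a separable Hilbert space. Then (2) holds with $\log(4/\delta)$ in place of $\log(4|\mathcal H|/\delta)$.

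### 4.3 Optimality over Certificates and Policies

Consider $M\ge2$ groups and a window of $Mm$ rounds with $n$ candidates each. Each group labels all candidates in $m$ prescribed rounds, as in source-side auditing. Every group then has mass $p=1/M$, and $pL=mn$.

**Theorem 4.6 (Matching lower bound).** Let $1\le d\le n$ and $\delta\le1/8$. Fix any policy, possibly adapted to the log, that shows $K$ candidates per round. Let $\bar g$ be a function of the log with $\Pr(\bar g\ge g^{\rm TE})\ge1-\delta$ in every $d$-local environment. Then there is a $d$-local environment with $g^{\rm TE}=0$ in which, with probability at least $1/2$,

$$\bar g\ \ge\ \frac1{16}\min\Big\{1,\ \sqrt{\frac{(d+n/K)\log(M/\delta)}{pL}}\Big\}.$$

If the candidates are partitioned into fixed blocks of size $d$ and the policy shows only whole blocks, the same holds with $dn/K$ in place of $d+n/K$.

Take uniform slates with $K\le n/2$ and exact propensities. By Corollary 4.4, $\bar g=\min\{2,\hat g^{\rm TE}+2\max_sE(h_s)\}$ is valid. When $g^{\rm TE}=0$, it is at most $\min\{2,4\max_sE(h_s)\}$ with probability $1-\delta$. The rate is therefore optimal jointly in $d$, $n/K$, $pL$, $M$ and $\delta$. The claim about blocks shows that an additive bound requires some condition on the policy.

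### 4.4 Deployment-Stability

**Remark 4.7 (Continuous monitoring).** Policies and round types may change in response to earlier audits, so a window may straddle a deployment. Using confidence level $\delta/(k(k+1))$ for the $k$-th scheduled window makes all certificates hold simultaneously. Since (1) is uniform in $h$, slices may be selected from $\mathcal H$ after seeing the data.

## 5. Conclusion and Future Work

Under independent exposure or balanced Top-$K$ slates, counterfactual fairness can be certified without mixing at cost $d+1/\underline e$. No policy with the same slate size improves on $d+n/K$.

Several questions remain. For unbalanced weights, our only bound that is uniform in $\Lambda$ is the GEN bound. We have not shown that the extra EXP term is necessary, and numerical use would require optimizing $C$. The results are theoretical. Like the original transfer theorem, they do not assert that a given controller makes $\varepsilon_T$ small.

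## Impact Statement

Sharper certificates reduce the data needed to audit small groups. They depend on a valid bound on $d$ and on reliable propensity logs, and they describe only the audited window.

## References

- Ben-Hamou, A., Peres, Y., Salez, J. (2018). Weighted sampling without replacement. arXiv:1603.06556.
- Bertail, P., Clémençon, S. (2016). Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes. arXiv:1610.03776.
- Catoni, O., Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint.
- Dudík, M., Langford, J., Li, L. (2011). Doubly robust policy evaluation and learning. *ICML*.
- Duppala, S., Li, G. Z., Luque, J., Srinivasan, A., Valieva, R. (2023). Concentration of submodular functions and read-$k$ families under negative dependence. arXiv:2309.05554.
- Féray, V., Méliot, P.-L., Nikeghbali, A. (2016). *Mod-φ Convergence*. Springer.
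- Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*.
- Gavinsky, D., Lovett, S., Saks, M., Srinivasan, S. (2015). A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*.
- Hébert-Johnson, U., Kim, M., Reingold, O., Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Howard, S., Ramdas, A., McAuliffe, J., Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*.
- Kandiros, V., Harshaw, C., Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
- Karwa, V., Airoldi, E., Rubin, D. (2026). Average versus expected causal effects under interference. arXiv:2611.12690.
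- Li, S., Zou, D. (2026). COPF: An online framework for deployment-stable counterfactual fairness in evolving graphs. *ICML*; arXiv:2606.00700.
- Panconesi, A., Srinivasan, A. (1997). Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*.
- Saks, M., Srinivasan, A., Valieva, R. (2026). Concentration from product moments via an additional element of randomness. arXiv:2608.04125.
- Sävje, F., Aronow, P., Hudgens, M. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics*.
- Waudby-Smith, I., Wu, L., Ramdas, A., Karampatziakis, N., Mineiro, P. (2024). Anytime-valid off-policy inference for contextual bandits. *ACM/IMS Journal of Data Science*.
- Zhang, H., Wei, Y., Liu, H. (2026). Rerandomization and high-dimensional adjustment with assignment-dependent auxiliary variables under network interference. arXiv:2610.27741.

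# Appendix

**Appendix roadmap.** Appendix A collects standard tools. Appendices B and C prove Lemma 4.1 for independent exposures and for slates. Appendix D proves the remaining upper bounds, and Appendix E proves the lower bound.

## A. Notation and Standard Tools

Call $X$ *$(V,b)$-subexponential* if $\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le\lambda^2V$ for $|\lambda|\le1/b$.

**(T1)** Such an $X$ satisfies $\Pr(|X-\mathbb EX|>2\sqrt{Vx}+bx)\le2e^{-x}$. By Cauchy–Schwarz, the sum of a $(V_1,b)$- and a $(V_2,b)$-subexponential variable is $(2V_1+2V_2,2b)$-subexponential.

**(T2)** Let $F_v\ge0$ be functions of independent variables, each variable entering at most $d$ of them. Then $\mathbb E\prod_vF_v\le\prod_v(\mathbb EF_v^d)^{1/d}$ (Finner, 1992). The same holds if the $F_v$ have a dependency graph of degree less than $d$: use $d$ colors and Hölder's inequality (Janson, 2004). For variables $|X_v|\le c_v$ with either structure, Hoeffding's lemma gives $\log\mathbb Ee^{\lambda\sum(X_v-\mathbb EX_v)}\le d\lambda^2\sum c_v^2/2$.

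**(T3)** Suppose indicators $J_v$ satisfy $\mathbb E\prod_{v\in A}J_v\le\prod_{v\in A}p_v$ for all $A$, and $0\le\beta_v\le\beta$. Then

$$\Pr\Big(\sum\beta_vJ_v>2\sum\beta_vp_v+\beta x\Big)\le e^{-x}.$$

Indeed, expanding $\prod_v(1+J_v(e^{\beta_v/\beta}-1))$ bounds its mean by $\exp(2\sum p_v\beta_v/\beta)$, as in Panconesi and Srinivasan (1997).

**(T4)** A sum of independent Bernoulli variables with variance $s^2$ takes any given value with probability at most $1/s$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2s^2u^2/\pi^2}$ for $|u|\le\pi$.

## B. Independent Exposures

**Lemma B.1.** Let $(G_v,\xi_v)$ be independent pairs with $G_v\sim\mathrm{Bernoulli}(p_v)$, indexed by a graph with $|N[v]|\le d$. Let $g_v$ be a function of the pairs in $N(v)$, with $|g_v|\le c_v$. Put $V=\sum c_v^2p_v(1+dp_v)$ and $b=\max c_v(1+dp_v)$. Then $\sum G_vg_v$ is $(202V,80b)$-subexponential.

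*Proof.* Write the sum as $\sum p_vg_v+\sum X_v$, where $X_v=(G_v-p_v)g_v$. The first part is $(V,b)$-subexponential by (T2). By (T1), it suffices to show that the second, which has mean zero, is $(100V,40b)$-subexponential.

Let $|\lambda|\le1/(40b)$, and let $\mathbb E_v$ integrate over the pair at $v$ only. Since $g_v$ does not depend on that pair,

$$m_v:=\mathbb E_ve^{\lambda X_v}\in[1,\,1+\lambda^2c_v^2p_v].$$

Put $\eta_v=e^{\lambda X_v}/m_v-1>-1$. Then $\mathbb E_v\eta_v=0$, and

$$\mathbb Ee^{\lambda\sum X_v}\le e^{\lambda^2\sum c_v^2p_v}\,\mathbb E\prod_v(1+\eta_v)=e^{\lambda^2\sum c_v^2p_v}\sum_A\mathbb E\prod_{v\in A}\eta_v .$$

If some $v\in A$ has no neighbor in $A$, no other factor depends on the pair at $v$, and the term vanishes. For the other terms, use

$$|\eta_v|\le2|\lambda|c_v|G_v-p_v|+|\lambda|c_vp_v.$$

These upper bounds are independent and have means at most $z_v:=5|\lambda|c_vp_v$. Splitting $A$ into connected components gives

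$$\sum_A\mathbb E\prod_{v\in A}\eta_v\le\exp\Big(\sum_{A\text{ connected},\,|A|\ge2}\ \prod_{v\in A}z_v\Big).$$

At most $(4d)^{k-1}$ connected $k$-sets contain a given vertex, because there are at most $4^{k-1}$ rooted plane trees on $k$ vertices and at most $d^{k-1}$ embeddings of each. For $|A|=k\ge2$, the AM–GM inequality gives $\prod_Az_v\le\frac12z_{\max}^{k-2}\sum_Az_v^2$. Since $4dz_{\max}\le1/2$, the last exponent is at most

$$\tfrac12\sum_vz_v^2\sum_{k\ge2}(4d)^{k-1}z_{\max}^{k-2}\le4d\sum_vz_v^2=100\,d\lambda^2\sum_vc_v^2p_v^2 .$$

Hence $\log\mathbb Ee^{\lambda\sum X_v}\le100\lambda^2V$. ∎

Taking $G_v=I_v$ proves Lemma 4.1 for independent exposures.

## C. Plackett–Luce Slates

Identify $D$ with the set of exposed candidates. Rescale the weights so that $\min_{|A|=K}\theta(A^c)=K$. Then $\theta_v\le\Lambda$, and the total weight $\Theta$ lies in $[K,(1+\Lambda)K]$. Put $\omega_v=\theta_v$ if $a=1$ and $\omega_v=1$ if $a=0$. We first check that

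$$\mathbb E\prod_{v\in A}I_v\le\prod_{v\in A}\omega_v\quad\text{for all }A,\qquad\omega_v\le Ce_v.\tag{3}$$

Let $a=1$. Each draw selects a remaining candidate $v$ with conditional probability between $\theta_v/\Theta$ and $\theta_v/K$. Summing over the at most $K^{|A|}$ assignments of draws to $A$ gives the first claim. Also $e_v\ge1-e^{-K\theta_v/\Theta}\ge\theta_v/(2+2\Lambda)$.

Let $a=0$. The first claim is trivial. Each draw misses $v$ with conditional probability at least $K/(K+\Lambda)$, so $e_v\ge e^{-\Lambda}$.

By (3), it suffices to show that $S$ is $(CV,Cb)$-subexponential, where

$$V=\sum_vc_v^2\omega_v(1+d\omega_v),\qquad b=\max_vc_v(1+d\omega_v).$$

Write $t_x=\sqrt{Vx}+bx$. Steps 1–6 prove that for every $x\ge1$ there is a number $m_x$ with

$$\Pr(|S-m_x|>Ct_x)\le Ce^{-x}.\tag{4}$$

A constant $\alpha_1=\alpha_1(\Lambda)\in(0,1]$ is fixed in Step 2.

**Step 1: the case $x\ge\alpha_1K$.** If $a=1$, then $\sum c_v\omega_v\le\sqrt{\Theta V}\le C\sqrt{Vx}$. So (T3) gives (4) with $m_x=0$.

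If $a=0$, let $m_x$ be the value of $S$ at $D=\emptyset$. A slate changes at most $dK$ summands, so $|S-m_x|\le2(dK\sum c_v^2)^{1/2}\le C\sqrt{Vx}$.

In Steps 2–6, assume $1\le x<\alpha_1K$.

**Step 2: exponential clocks.** Let $T_v$ be independent exponential variables with rates $\theta_v$. The slate consists of the first $K$ to ring. Let $\sigma$ be the time of ring $K+1$.

Let $\Pr_s$ denote the law under which $D=\{v:T_v\le s\}$. Its coordinates are independent with means $q_v(s)=1-e^{-\theta_vs}$. For $|A|=K$, memorylessness gives

$$\Pr(D=A,\ \sigma\in ds)=\Pr\nolimits_s(D=A)\,\theta(A^c)\,ds.\tag{5}$$

Let $\nu(s)=\sum q_v(s)$ and define $s_0$ by $\nu(s_0)=K$. Since $\nu(s)\le\Theta s$, we have $s_0\ge1/(1+\Lambda)$. Let $\theta_*$ be the $K$-th largest weight. The $n-K$ lightest weights sum to $K$, so concavity gives

$$\nu(1)\ge K(1+1/\theta_*)(1-e^{-\theta_*})\ge K .$$

Thus $s_0\le1$.

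On $[0,2]$ we have $\nu'(s)\ge Ke^{-2\Lambda}$ and $\mathrm{Var}_s|D|\le2\Theta$. Put

$$J=\big[s_0-C_1\sqrt{x/K},\ s_0+C_1\sqrt{x/K}\big].$$

Choose $C_1=C_1(\Lambda)$ large, and then $\alpha_1$ small enough that $J\subset[1/(2+2\Lambda),2]$. At the endpoints of $J$, the mean count differs from $K$ by at least $C_1e^{-2\Lambda}\sqrt{Kx}$. Bernstein's inequality for the two counts, together with $x\le K$, gives

$$\Pr(\sigma\notin J)\le2e^{-x}.\tag{6}$$

**Step 3: removing heavy neighborhoods.** Call $v$ *heavy* if $\theta(N[v])>K/(4x)$, and *light* otherwise. Since $\sum_v\theta(N[v])\le d\Theta$, at most $4(1+\Lambda)dx$ candidates are heavy. By Cauchy–Schwarz, $\sum_{\rm heavy}c_v\omega_v\le C\sqrt{Vx}$. Let $S_\circ$ be the sum over light candidates. Then (T3) gives

$$\Pr(|S-S_\circ|>Ct_x)\le e^{-x}.\tag{7}$$

**Step 4: thinning.** Put $\alpha=1/(8+8\Lambda)$. Let $\rho_v=\alpha/(1+d\omega_v)$ for light $v$, and $\rho_v=0$ for heavy $v$. Under both $\Pr$ and $\Pr_s$, draw independent marks $\zeta_v\sim\mathrm{Bernoulli}(\rho_v)$, independently of the clocks. Define

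$$G_v=I_v\zeta_v,\qquad S'=\sum_{\rm light}\frac{G_vg_v}{\rho_v},\qquad U=\bigcup_{v:\,G_v=1}N[v].$$

Then $\mathbb E[S'\mid D]=S_\circ$ and $\mathrm{Var}(S'\mid D)\le\sum_{\rm light}I_vc_v^2/\rho_v$. By (T3), this last sum is at most $(2V+b^2x)/\alpha\le Ct_x^2$, except with probability $e^{-x}$. When that bound holds, Chebyshev's inequality gives $|S'-S_\circ|\le Ct_x$ with conditional probability at least $1/2$. So for all $m$ and $y\ge0$,

$$\Pr(|S_\circ-m|>y+Ct_x)\le e^{-x}+2\Pr(|S'-m|>y).\tag{8}$$

Next, $\theta(U)\le\sum_{\rm light}G_v\theta(N[v])$. The $G_v$ satisfy the hypothesis of (T3) with $p_v=\rho_v\omega_v\le\alpha/d$. Moreover $\sum p_v\theta(N[v])\le\alpha\Theta\le K/8$, and each coefficient is at most $K/(4x)$. Hence

$$\Pr(\theta(U)>K/2)\le e^{-x}.\tag{9}$$

**Step 5: unread candidates absorb the size constraint.** The event

$$\mathcal E=\{|S'-m|>y,\ \theta(U)\le K/2\}$$

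is determined by $G$ and $D_U$.

Fix $s\in J$. Under $\Pr_s$ the pairs $(G_u,D_u)$ are independent, and $U$ is a function of $G$. So, given $(G,D_U)$, the coordinates $D_u$ with $u\notin U$ are independent, each with its law conditioned on $G_u=0$. For $z\in\{0,1\}$,

$$\Pr\nolimits_s(D_u=z\mid G_u=0)\ge\Pr\nolimits_s(D_u=z,\ \zeta_u=0)\ge\tfrac12\Pr\nolimits_s(D_u=z).$$

The conditional variance of $D_u$ is therefore at least $q_u(1-q_u)/4\ge\theta_use^{-4\Lambda}/4$. On $\mathcal E$ we have $\theta(U^c)\ge K/2$, so these variances sum to at least $K/C$. By (T4),

$$\Pr\nolimits_s(\mathcal E,\ |D|=K)\le CK^{-1/2}\Pr\nolimits_s(\mathcal E).$$

Integrating (5) over $J$ gives

$$\Pr(\mathcal E,\ \sigma\in J)\le C\,\Theta\,|J|\,K^{-1/2}\sup_{s\in J}\Pr\nolimits_s(\mathcal E)\le C\sqrt x\,\sup_{s\in J}\Pr\nolimits_s(|S'-m|>y).\tag{10}$$

**Step 6: concentration at a fixed time.** For $s\in J$ we have $\Pr_s(I_v=1)\le2\omega_v$, so $\Pr_s(G_v=1)\le2\rho_v\omega_v\le1/d$. Apply Lemma B.1 with $\xi_u=D_u$ and envelopes $c_v/\rho_v$ (zero for heavy $v$). Its two parameters are at most $4V/\alpha$ and $2b/\alpha$. By (T1),

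$$\Pr\nolimits_s(|S'-m(s)|>Ct_x)\le2e^{-2x},\qquad m(s):=\sum_{\rm light}\Pr\nolimits_s(I_v=1)\,\mathbb E_sg_v .$$

It remains to control the variation of $m(s)$. The derivative of $\Pr_s(I_v=1)$ has modulus at most $\theta_v$. The Fisher information about $s$ in $D_{N(v)}$ is

$$\sum_{u\in N(v)}\frac{\theta_u^2}{e^{\theta_us}-1}\le\frac{\theta(N[v])}{s}.$$

Cauchy–Schwarz with the score function gives $|\frac d{ds}\mathbb E_sg_v|\le c_v\sqrt{\theta(N[v])/s}$. Using $\sum\theta_v^2/\omega_v\le\Lambda\Theta$ and $\sum\theta(N[v])\le d\Theta$, we obtain

$$|m'(s)|\le\sum_vc_v\theta_v+2\sum_vc_v\omega_v\sqrt{\theta(N[v])/s}\le\sqrt{\Lambda\Theta V}+2\sqrt{\Theta V/s}\le C\sqrt{KV}.$$

Hence $|m(s)-m(s_0)|\le C\sqrt{Vx}$ on $J$. With $m=m_x=m(s_0)$ and $y=Ct_x$, the right side of (10) is at most $C\sqrt xe^{-2x}$. Combining (6)–(10) proves (4).

**Step 7: from tails to exponential moments.** Let $X=S-\tilde S$, where $\tilde S$ is an independent copy. The centers in (4) cancel, so $\Pr(|X|>Ct_x)\le Ce^{-x}$ for $x\ge1$. Integration gives $\|X\|_{2j}\le C(\sqrt{Vj}+bj)$ for $j\ge1$. By Jensen's inequality and symmetry, for $|\lambda|\le1/(Cb)$,

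$$\mathbb Ee^{\lambda(S-\mathbb ES)}\le\mathbb Ee^{\lambda X}\le1+\sum_{j\ge1}\Big(\frac{(C\lambda^2V)^j}{j!}+(C\lambda b)^{2j}\Big)\le e^{C\lambda^2(V+b^2)}.$$

This finishes the proof if $b^2\le V$.

**Step 8: removing $b^2$.** Suppose $b^2>V$, and let $F=\{v:c_v(1+d\omega_v)>\sqrt V\}$. Step 7, applied to the summands outside $F$, shows that their sum is $(CV,Cb)$-subexponential.

Let $S_F$ be the remaining sum. By the definition of $F$, we have $\sum_Fc_v\omega_v\le V/\sqrt V=\sqrt V$. Take $|\lambda|\le1/b$, and put $\psi(y)=e^y-1-y$ and $k_v=e^{|\lambda|c_v}-1\le2|\lambda|c_v$. Since $\log(1+u)\le u$ and $\psi(y)\le\psi(|y|)$,

$$\log\mathbb Ee^{\lambda(S_F-\mathbb ES_F)}\le\mathbb E\psi\Big(|\lambda|\sum_Fc_vI_v\Big)=\mathbb E\Big[\sum_FI_v\psi(|\lambda|c_v)+\sum_{A\subset F,\,|A|\ge2}\ \prod_{v\in A}I_vk_v\Big].$$

By (3), this is at most $\lambda^2V+\psi(\sum_F\omega_vk_v)\le\lambda^2V+\psi(2|\lambda|\sqrt V)\le9\lambda^2V$. The last step uses $\psi(y)\le2y^2$ on $[0,2]$. Adding the two parts by (T1) proves Lemma 4.1. ∎

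## D. Proofs supporting Sec. 4.2

**Proof of Lemma 4.2.** Condition on $\mathcal F_t$ and drop the arm from the notation. The sum in the lemma equals $S-\mathbb ES$, where

$$S=\sum_vI_vg_v,\qquad g_v=u_v(Y_v-\hat\mu_v)/\hat e_v,\qquad|g_v|\le c_v:=|u_v|/\hat e_v .$$

*Type GEN.* If $|yX|\le1$, then $\log\mathbb Ee^{y(X-\mathbb EX)}\le y^2\mathbb EX^2$. Together with (T2), this bounds the log moment generating function by $(\kappa+1)\lambda^2\sum c_v^2e_v$ whenever $(\kappa+1)|\lambda|\max c_v\le1$. Now use $e_v\le\gamma\hat e_v$.

*Response noise.* For the other types, the conditional mean of $S$ given the response functions has the form $\sum\varphi_v(y_v)$, with $|\varphi_v|\le c_ve_v\le\gamma|u_v|$. By (T2) it contributes at most $\gamma^2\lambda^2d\sum u_v^2/2$. By the tower property, it remains to prove a bound that is uniform over fixed response functions. On $\{I_v=1\}$ we have $D_v=a$, so $g_v$ may then be taken to depend on $D_{N(v)}$ only.

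*Types IND and PL.* Apply Lemma 4.1, noting that $c_v^2e_v(1+de_v)\le\gamma^2u_v^2R_v$ and $c_v(1+de_v)\le\gamma|u_v|Q_v$.

*Type EXP.* We may assume $d\le n$. Balance implies $K\le\Lambda(n-K)$, so the uniform slate is also $\Lambda$-balanced. Let $\bar e$ be its arm probability, so that $\epsilon\bar e\le e_v$. The Plackett–Luce branch has arm probabilities at most $2e_v$.

Let $m_0,V_0$ be the mean of $S$ and the variance sum of Lemma 4.1 in the Plackett–Luce branch. Let $m_1,V_1$ be those in the uniform branch. Put $\Delta=m_1-m_0$, $\bar q_v=\max(\bar e,e_v)$ and $\bar b=\max c_v(1+n\bar q_v)$. Then

$$|\Delta|\le3\sum c_v\bar q_v\le3\bar b,\qquad V_1\le\bar b^2.$$

For $|\lambda|\bar b$ below a small constant, $y=\lambda\Delta+C\lambda^2V_1$ lies in $[-1,1]$. Lemma 4.1 in each branch gives

$$\mathbb Ee^{\lambda(S-m_0)}\le e^{C\lambda^2V_0}(1-\epsilon+\epsilon e^y)\le\exp(C\lambda^2V_0+\epsilon y+\epsilon y^2).$$

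Since $\mathbb ES=m_0+\epsilon\Delta$, the centered log moment generating function is at most

$$C\lambda^2(V_0+\epsilon V_1+\epsilon\Delta^2)\le C\lambda^2\sum_vc_v^2\big(e_v+de_v^2+\epsilon n\bar q_v^2\big).$$

Finally, $\bar q_v\le\gamma\chi_v\hat e_v$, which gives the stated $R_v$ and $Q_v$. ∎

**Proof of Theorem 4.3.** Direct computation gives

$$\mathbb E[\Gamma_i^a\mid\mathcal F_t]-\mu_i^a=(e_i^a/\hat e_i^a-1)(\mu_i^a-\hat\mu_i^a).$$

This accounts for $\mathrm{bias}(h)$. It remains to bound $X=\sum_iw_ih_iZ_i^a$ for each arm and auditor.

Put $V'=(C\gamma)^2V(h)$ and $B'=C\gamma B$. Iterating Lemma 4.2 over rounds gives

$$\mathbb E\exp(\lambda X-\lambda^2V')\le1\qquad\text{for each fixed }|\lambda|\le1/B'.\tag{11}$$

For $j\ge0$, let $\lambda_j=2^{-j}/B'$ and $\ell_j=\log(4|\mathcal H|(j+1)(j+2)/\delta)$. Apply Markov's inequality and a union bound over $j$, signs, arms and auditors. With probability at least $1-\delta$, all the bounds $|X|\le\lambda_jV'+\ell_j/\lambda_j$ hold.

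Choose the least $j\ge0$ with $4^j\ge V(h)/(B^2\ell(h))$. Then $j+2\le3+\log_2(1+V(h)/B^2)$, so $\ell_j\le\ell(h)$. Also

$$\lambda_jV'\le\sqrt{V'\ell(h)},\qquad1/\lambda_j\le\max\big\{B',\,2\sqrt{V'/\ell(h)}\big\}.$$

Thus $|X|\le3\sqrt{V'\ell(h)}+B'\ell(h)$, which proves (1). Given a deterministic bound on $V(h)$, a single value of $|\lambda|$ per auditor suffices in (11), and the union over $j$ is unnecessary.

In the standard setting, $V(h)\le RL$, $B=R$ and $\mathrm{bias}(h)\le2\varepsilon_e\varepsilon_\mu/\underline e$. If $R\log(4|\mathcal H|/\delta)\le L$, the square-root term in (1) dominates the linear term, and (2) follows. Otherwise (2) holds because its left side is at most $2$. ∎

**Proof of Corollary 4.4.** For a slice indicator, $V(h)\le Rp_hL$ and $\mathrm{bias}(h)\le2p_h\varepsilon_e\varepsilon_\mu/\underline e$. Take $B=R$, so that $\ell(h)\le\ell$, and divide (1) by $p_h$. Each estimated slice mean is then within $E(h)$ of the true one. The centering cancels, so $|\hat\tau_s-\tau_s|\le E(h_s)$. The three claims follow because absolute values, maxima and positive parts are $1$-Lipschitz. For deterministic masses, use the deterministic form of (1). ∎

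**Proof of Corollary 4.5.** We use Gaussian PAC-Bayes smoothing, as in Catoni and Giulini (2017), with a sine transform to keep the coefficients bounded. Let $\ell=\log(4/\delta)$. As above, we may assume $R\ell\le L$. Fix an arm and put $\lambda=1/(C\gamma R)$. For every fixed function $|\varphi|\le1$, Lemma 4.2 gives

$$\mathbb E\exp\Big(\lambda\sum_i\varphi(W_i)Z_i-\frac1R\sum_i\varphi(W_i)^2\Big)\le1.\tag{12}$$

Let $\beta=\sqrt{R/L}$ and $y=\beta\sqrt\ell\le1$. Fix an orthonormal basis and let $\mathbf g$ be a sequence of independent standard Gaussians. Define, through the almost surely convergent series $\langle\mathbf g,\Phi(x)\rangle$,

$$\varphi_{\mathbf g}(x)=\tfrac12e^{\beta^2\|\Phi(x)\|^2/2}\sin\big(\beta\langle\mathbf g,\Phi(x)\rangle\big)\in[-1,1].$$

For $h=\langle f,\Phi\rangle$ with $\|f\|\le1$, shift the mean of $\mathbf g$ to $\sqrt\ell f$. The shifted law has relative entropy at most $\ell/2$. Under it, $\varphi_{\mathbf g}(x)$ has mean $\frac12\sin(yh(x))$ and second moment at most $2\beta^2\ell$.

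Integrate (12) over the unshifted law. Markov's inequality and the Donsker–Varadhan formula then give, with probability at least $1-\delta/4$ and for all $h\in\mathcal H$,

$$\frac\lambda2\sum_i\sin(yh_i)Z_i\le\frac{2\beta^2\ell L}R+\frac\ell2+\ell\le4\ell .$$

Since $|\sin u-u|\le u^2$ on $[-1,1]$, it follows that

$$\sum_ih_iZ_i\le\frac{8\ell}{\lambda y}+y\sum_i|Z_i|.$$

We have $|Z_i|\le I_i/\hat e_i+\gamma$. Applying (12) with $\varphi\equiv1$, $Y\equiv1$ and $\hat\mu\equiv0$ gives $\sum I_i/\hat e_i\le\gamma L+(L/R+\ell)/\lambda\le C\gamma L$, with probability at least $1-\delta/4$. On both events, $\sum h_iZ_i\le C\gamma\sqrt{RL\ell}$ for all $h$. The class is symmetric, so this bounds absolute values. A union bound over the two arms and the bias bound finish the proof. ∎

## E. Proof supporting Sec. 4.3

**Proof of Theorem 4.6.** Put $k=\min(K,\lceil n/d\rceil)$, so that $k\le4n/(d+n/K)$. Let $Y_v=D_vX_v$, with Bernoulli variables $X_v$ drawn afresh in each round. If $k=K$, take them independent. Otherwise, split the candidates into $k$ blocks of size at most $d$ and let each block share one independent bit.

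Both environments are $d$-local. In both, the log can be simulated from $k$ independent bits per round and the policy's own randomness, by a rule that does not depend on the mean of the bits.

Let

$$\Delta=\min\Big\{\frac14,\sqrt{\frac{\log(M/\delta)}{64km}}\Big\},\qquad y=4\Delta^2km\le\frac1{16}\log\frac M\delta .$$

Under $P_0$ all bits are fair, so $g^{\rm TE}=0$. Under $P_s$, for $1\le s\le M$, the bits of group $s$ have mean $1/2+\Delta$ and the others are fair, so $g^{\rm TE}=\Delta$. Let $\mathcal E=\{\bar g<\Delta\}$. Validity gives $P_s(\mathcal E)\le\delta$ for every $s\ge1$. Suppose that $P_0(\mathcal E)>1/2$.

The likelihood ratios $dP_s/dP_0$ of the bits are independent under $P_0$. Each has second moment $(1+4\Delta^2)^{km}\le e^y$. By Cauchy–Schwarz,

$$\frac38<P_0(\mathcal E)-\frac1M\sum_sP_s(\mathcal E)\le\sqrt{\frac{e^y-1}M}.$$

Hence $y>\log(1+9M/64)\ge\frac9{64}\log(1+M)$.

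On the other hand, $\mathrm{KL}(P_0\|P_1)=-\frac{km}2\log(1-4\Delta^2)\le y$. Data processing and $\delta\le1/8$ give

$$y\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac16\log(1/\delta).$$

Together these give $y>\frac18\max\{\log M,\log(1/\delta)\}\ge\frac1{16}\log(M/\delta)$, a contradiction. Thus $P_0(\bar g\ge\Delta)\ge1/2$. Substituting $k\le4n/(d+n/K)$ and $mn=pL$ proves the first claim.

If the policy shows only whole blocks of size $d$, let each of those blocks share one bit. Only $k=K/d$ bits are then revealed per round, and the same argument gives the second claim. ∎
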